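\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}
\title{One Test Channel for the Block Error Probability of Randomly Interleaved Codes on Channels with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a binary code of length $n$, linear or not, have block error probability $p$ on the binary symmetric channel (BSC) of capacity $c$. Pass it through a uniformly random interleaver and scrambler, known to the receiver, and then through an {\em arbitrary} binary-input channel, with any kind of memory. We show that the average block error probability under optimal decoding is at most $K(p+e^{-\kappa n})$ plus the probability that the information density of the channel, under uniform inputs, is below $n(c+\delta)$. The constants depend only on $c$ and $\delta>0$. The one condition on the code is that any two codewords agree in at least $\delta n$ places. For codes closed under complementation, the same bound holds for decoding up to the complement. We apply the result to Reed--Muller codes and to two-user multiple-access channels.
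\end{abstract}

\section{Introduction}
A code is analyzed on one channel and then used on many others. Ideally, a single {\em test channel} would settle its behavior on all channels of a given quality. Liu, Hassani and Urbanke \cite{lhu} found the best test that degradation can provide for the family $\{\mathrm{BMS}(c)\}$ of binary-input memoryless output-symmetric channels of capacity $c$. Their least degraded channel has capacity $c^2/(1-2\epsilon)$, where $\epsilon$ is the crossover probability of the BSC of capacity $c$. This test gives away up to about $0.18$ bits per channel use, and it covers only memoryless channels.

We ask for less than degradation, namely that the test control the block error probability up to a constant factor and an exponentially small term. We also allow a random interleaver and scrambler, and optimal decoding. On these terms the BSC is a test channel with an arbitrarily small loss in capacity, and it covers every binary-input channel whose information density is large enough with high probability. No symmetry, stationarity or mixing is assumed. The code needs no algebraic structure, no lower bound on its minimum distance and no outer code. Only nearly complementary codewords need care, because some excellent channels cannot tell a word from its complement. Theorem \ref{thm-main} is the precise statement.

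The closest earlier result is due to \c{S}a\c{s}o\u{g}lu \cite[pp.~87--89]{sasoglu}. He showed that the BSC is the least capable member of $\{\mathrm{BMS}(c)\}$. By Fano's inequality, a block error probability $p$ on the BSC then becomes at most $np+h(p)$ on the rest of that family. Pfister and Reeves \cite[Sec.~VIII]{pr} deduce that reliability passes from the BSC to BMS channels of larger capacity for linear codes with minimum distance $\omega(\log n)$. Shulman and Feder \cite{sf} used random interleaving and scrambling to extend random-coding bounds to codes whose distance spectrum is close to binomial. For channels with memory, Pfister, Kashyap, Chamberland and Reeves \cite{pkcr} proved that Reed--Muller codes with random affine scrambling of blocks have vanishing {\em bit} error probability below the symmetric capacity of injective indecomposable finite-state channels. They list block error as an open problem.

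Our proof compares the transmitted codeword with a sample from the posterior. Each of the two explains the channel output by its own noise sequence. Along either sequence, the conditional laws of the next noise bit act like a BMS channel, as in decision-feedback decoding \cite{mbd}. On that BMS channel the corresponding codeword beats all others by a margin. Two distinct codewords can both win only if their sequences often predict the next noise bit differently at the very positions where the codewords differ. For nearby codewords the interleaver makes this unlikely. Distant codewords are eliminated by a list-decoding argument.

\subsection{Channel Model}
A {\em channel} $V$ is any transition kernel from $\F^n$ to an output space. For a uniform input $U$ with output $Y$, the {\em information density} is
\[
\imath(U;Y)\triangleq n+\log \PP(U\mid Y).
\]
Here $\log$ has base $2$. We write $h$ for the binary entropy function and $h^{-1}$ for its inverse on $[0,\frac12]$. The weight of a vector is $|x|$, and vectors are identified with their supports.

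A {\em code} is a nonempty set $\C\subseteq\F^n$. Its {\em diameter} is the largest distance between two codewords. Unless stated otherwise, $X$ is uniform on $\C$. The {\em interleaver} $\Pi$ is a uniform permutation, with $(\Pi x)_j=x_{\Pi(j)}$. We call $j$ a {\em position} and $\Pi(j)$ a {\em coordinate}. The {\em scrambler} $\Xi$ is uniform on $\F^n$. The variables $X,\Pi,\Xi$ are independent, and the channel input is
\[
U=\Pi X+\Xi .
\]
Denote by $\bar P_B(\C,V)$ the least probability of error in estimating $X$ from $(\Pi,\Xi,Y)$.

\subsection{Comparison of Memoryless Channels}
A BMS channel is equivalent to a BSC whose crossover probability is drawn at random and shown to the receiver \cite{ru}. It is described by the law of the log-likelihood ratio $L$ in favor of the transmitted bit. A law arises in this way exactly when, given $|L|>0$, the sign is negative with probability $1/(1+e^{|L|})$. The {\em entropy} of the channel is $\E\, h(1/(1+e^{|L|}))$, which is one minus its capacity.

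With $\beta*t=\beta(1-t)+(1-\beta)t$, define
\[
\psi_\beta(t)\triangleq h(\beta*h^{-1}(t)),\qquad t\in[0,1].
\]
This function is nondecreasing, and it is convex by Mrs.~Gerber's lemma \cite{wz}. The difference $\psi_\beta(t)-t$ is the information that a BSC of entropy $t$ gives about a Bernoulli$(\beta)$ bit. Hence it is nonincreasing in $t$.

\begin{lemma}[\cite{sasoglu}]\label{lem-capable}
For any law of $X$ on $\F^n$, the equivocation $H(X|Y)$ on a BMS channel of entropy at most $t$ is no larger than on the BSC of entropy $t$.
\end{lemma}
\begin{proof}
Replace the channels one at a time. Given the other outputs, $X_i$ is Bernoulli$(\beta)$ for some $\beta$, and the $i$th output reduces the equivocation by an average of values of $\psi_\beta(t')-t'$. Apply Jensen's inequality and monotonicity.
\end{proof}

\subsection{Standard Inequalities}
We use the Efron--Stein inequality \cite{blm} and the Azuma--Hoeffding inequality, including its forms for sampling without replacement and for Lipschitz functions of a uniform permutation \cite{mcd}. We also use two-function hypercontractivity \cite[Ch.~10]{od}: if $z$ is uniform on $\F^r$ and $w$ has i.i.d.\ Bernoulli$(\alpha)$ entries, independent of $z$, then
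\begin{equation}\label{eq-hyper}
\E f(z)g(z+w)\le\|f\|_q\|g\|_q\qquad\text{for } q\ge 1+|1-2\alpha| ,
\end{equation}
where the norms refer to the uniform law.

\section{The Test Channel}
Fix $0<c<1$ and $0<\delta<1-c$, and let $\epsilon=h^{-1}(1-c)$. For a code $\C$, let $p$ be its optimal block error probability on the BSC with crossover probability $\epsilon$.

\begin{theorem}\label{thm-main}
There are $K,\kappa>0$, depending only on $c$ and $\delta$, with the following property. For every $n$, every code $\C\subseteq\F^n$ of diameter at most $(1-\delta)n$ and every channel $V$,
\begin{equation}\label{eq-main}
\bar P_B(\C,V)\le \PP\{\imath(U;Y)<n(c+\delta)\}+K\bigl(p+e^{-\kappa n}\bigr).
\end{equation}
If instead $\C$ is closed under complementation, the same bound holds for the error in estimating the pair $\{X,X+\mathbf 1\}$.
\end{theorem}

Any code of length at most $(1-\delta)n$ meets the diameter condition once it is padded with zeros to length $n$, and padding does not change $p$. For a code closed under complementation, one can use the half of the code whose first bit is $0$. This costs one message bit, gives unique decoding, and at most doubles the bound.

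We derive Theorem \ref{thm-main} from a statement about error patterns. A code that corrects the typical patterns of the BSC also corrects, after interleaving, the patterns of {\em any} somewhat smaller set.

\begin{theorem}\label{thm-set}
There are $K,\kappa>0$, depending only on $c$ and $\delta$, with the following property. Let $\C\subseteq\F^n$ have diameter at most $(1-\delta)n$, and let $E\subseteq\F^n$ satisfy $|E|\le 2^{n(1-c-\delta)}$. There is a randomized decoder which, for every $z\in E$, recovers $X$ from $(\Pi,\Pi X+z)$ with error probability at most $K(p+e^{-\kappa n})$. If instead $\C$ is closed under complementation, the same holds for recovering $\{X,X+\mathbf 1\}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The input $U$ is uniform, and $(U,Y)$ is independent of $(X,\Pi)$. The set
\[
E_y=\{u:\PP(u\mid y)\ge 2^{-n(1-c-\delta)}\}
\]
has at most $2^{n(1-c-\delta)}$ elements, and $U\in E_Y$ exactly when $\imath(U;Y)\ge n(c+\delta)$. The receiver knows $\Xi=\Pi X+U$. It applies to $(\Pi,\Xi)$ the decoder of Theorem \ref{thm-set} for $E_Y$.
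\end{proof}

The next two sections prove Theorem \ref{thm-set}. All constants there depend only on $c$ and $\delta$, and $K,\kappa$ may change from line to line. Terms $o(\cdot)$ are uniform over codes, sets and probability laws. A quantity is {\em exponentially small} if it is at most $Ke^{-\kappa n}$, and {\em negligible} if it is at most $K(p+e^{-\kappa n})$. We may assume that $n$ is large and that $0<p\le 1/16$. The slack $\delta$ is spent in steps, using the entropy levels
\[
\eta_k\triangleq 1-c-\delta+k\delta/8,\qquad k=0,\dots,8 .
\]
Finally, put $\sigma=h^{-1}(\delta/8)$ and $M=\ln(1/\sigma)$.

\section{Memoryless Channels}
This section does not use the diameter condition. For $0<t\le\epsilon$, let $\theta_t=t/(1-t)$ and
\[
S_t(x,z)\triangleq\sum_{x'\in\C\setminus\{x\}}\theta_t^{\,|x+x'+z|-|z|}.
\]
If $x$ is sent over the BSC with crossover probability $t$ and the noise is $z$, then the posterior probability of $x$ is $1/(1+S_t(x,z))$. Let $s_x(t)$ be the mean of $\min\{1,S_t(x,z)\}$ over this noise. Write $s_x=s_x(\epsilon)$ and $\theta=\theta_\epsilon$.

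\begin{lemma}\label{lem-exp}
One can delete at most a fraction $8p$ of the codewords, preserving closure under complementation if it holds, so that the remaining code has the following properties.
\begin{enumerate}[(i)]
\item $s_x(t)\le s_x\le\frac12$ for all $x$ and all $t\le\epsilon$, and $\E s_X\le4p$.
\item $\sum_{x'\ne x}\theta^{|x+x'|}\le 2s_x$ for all $x$.
\item For every law on the code, the equivocation on the BSC with crossover probability $\epsilon$ is $o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The quantity $\min\{1,S_t(x,z)\}$ is nondecreasing in each bit of $z$. It is also nondecreasing in $t$, since it equals $1$ unless all exponents are positive. Hence $s_x(t)\le s_x$. From $\min\{1,S\}\le 2S/(1+S)$ we get
\[
\E s_X\le 2\,\E\Bigl[1-\sum_x\PP(x\mid Y)^2\Bigr]\le4\,\E\bigl[1-\max_x\PP(x\mid Y)\bigr]=4p.
\]
Delete the words with $s_x>\frac12$. They form a fraction at most $8p$, and the deletion can only lower the remaining values $s_x$ and their average. If $\C$ is closed under complementation, then $s_{x+\mathbf 1}=s_x$, so it stays closed. This proves (i).

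Let $D_x$ be the set of outputs at which $x$ has posterior probability above $\frac12$. These sets are disjoint, and $\PP(D_x\mid x)\ge1-s_x\ge\frac12$. Since $\PP(D_{x'}\mid x)\ge\theta^{|x+x'|}\PP(D_{x'}\mid x')$, summing over $x'\ne x$ gives (ii).

For (iii) we use the blowing-up argument \cite{agk}. By Azuma--Hoeffding, the output is within distance $n^{2/3}$ of $D_X$ with probability $1-o(1)$, whatever the value of $X$. An output is that close to at most $2^{o(n)}$ of the disjoint sets $D_x$. Hence the equivocation is $o(n)$.
\end{proof}

A decoder for the smaller code errs on the original code with an additional probability of at most $8p$. So, from here until the end of Section \ref{sec-memory}, $\C$ denotes the smaller code, while $p$ keeps its value.

The next lemma removes the factor $n$ from Fano's inequality at the price of a slightly better channel. Like the threshold theorem of Tillich and Z\'emor \cite{tz}, it rests on a differential inequality in the crossover probability.

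\begin{lemma}\label{lem-fano}
On every BMS channel of entropy at most $\eta_7$ we have $H(X|Y)\le Kp$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-capable} it suffices to treat the BSC with crossover probability $\epsilon_1=h^{-1}(\eta_7)<\epsilon$. In the rest of this proof entropies are in nats. For a crossover probability $t\in[\epsilon_1,\epsilon]$, let
\[
F=-\ln\PP(X\mid Y)=\ln(1+S_t),\qquad \mathcal H(t)=\E F .
\]
Let $Y_{\sim i}$ denote all outputs but the $i$th. Put $\beta_i=\PP(X_i=1\mid Y_{\sim i})$ and $v=\sum_i\E\beta_i(1-\beta_i)$.

We have $H(X|Y)=H(X|Y_{\sim i})-\E[h(\beta_i*t)-h(t)]$. Differentiate in the crossover probability of each use separately and sum. With $b_i=1-2\beta_i$,
\[
\mathcal H'(t)=2\sum_i\E\bigl[\artanh(1-2t)-b_i\artanh(b_i(1-2t))\bigr]\ge 8v\artanh(1-2\epsilon),
\]
because $b\artanh(bu)\le b^2\artanh u$ for $|b|\le1$ and $0\le u<1$.

Next let $F_i=-\ln\PP(X\mid Y_{\sim i})$. Then $F-F_i=\ln\PP(Y_i\mid Y_{\sim i})-\ln\PP(Y_i\mid X_i)$. These two probabilities are at least $\epsilon_1$ and differ by at most $|X_i-\beta_i|$. The Efron--Stein inequality, conditionally on $X$, gives
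\begin{equation}\label{eq-var}
\E\Var(F\mid X)\le\sum_i\E(F-F_i)^2\le v/\epsilon_1^2\le K\mathcal H'(t).
\end{equation}

Put $G=\max\{F-\ln2,0\}$. Given $X=x$, it is positive with probability at most $s_x$, so $\E[G\mid x]^2\le s_x\E[G^2\mid x]$. As $s_x\le\frac12$, this implies
\[
\E[G\mid x]^2\le2s_x\Var(G\mid x)\le 2s_x\Var(F\mid x).
\]
Cauchy--Schwarz and (\ref{eq-var}) now give $(\E G)^2\le Kp\,\mathcal H'(t)$. Also $F\le\min\{1,S_t\}+G$, so $\E G\ge\mathcal H(t)-4p$.

Suppose that $\mathcal H(\epsilon_1)>4p$, since otherwise we are done. Then $(\mathcal H-4p)^2\le Kp\,\mathcal H'$ on all of $[\epsilon_1,\epsilon]$. Integrating the derivative of $-1/(\mathcal H-4p)$ yields $\mathcal H(\epsilon_1)-4p\le Kp/(\epsilon-\epsilon_1)$.
\end{proof}

We now show that the transmitted word wins by a margin proportional to the distance, even if the log-likelihood ratios are slightly corrupted.

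\begin{lemma}\label{lem-margin}
There is a constant $\tau\in(0,\delta/8]$ with the following property. Let $L$ be the log-likelihood ratio of a BMS channel of entropy at most $\eta_4$, with $|L|\le M$. Let $\tilde L_1,\dots,\tilde L_n$ be i.i.d.\ and independent of $X$, each equal to $-M$ with probability $\tau$ and distributed as $L-\tau$ otherwise. Then, with probability at least $1-Kp$,
\[
\sum_{i\in X+x'}\tilde L_i>\tau|X+x'|\qquad\text{for all }x'\in\C\setminus\{X\}.
\]
\end{lemma}
\begin{proof}
We couple $L$ with the log-likelihood ratio $L^*$ of a slightly worse channel. Let $\alpha,\lambda\in(0,1)$. The variable $D=\tanh(L/2)$ has density $1+d$ with respect to a symmetric probability law $\mu$. Let $D_1$ equal $D$ with probability $1-\alpha$, and an independent sample from $\mu$ otherwise. Its density is $1+(1-\alpha)d$. Hence
\[
L_1=2\artanh((1-\alpha)D_1)
\]
is again the log-likelihood ratio of a BMS channel.

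Given $D_1=d$, the independent sample was used with probability $\alpha/(1+(1-\alpha)d)\ge\alpha/2$. Since $\E e^{-L}=1$, it follows that
\[
\E[e^{-L}\mid D_1=d]=\frac{(1-\alpha)(1-d)+\alpha}{1+(1-\alpha)d}=e^{-L_1},
\qquad
\Var(e^{-L}\mid D_1)\ge\frac\alpha2\Var(e^{-L})\ge\frac{\alpha c}2 .
\]
The last step uses $|e^{-L}-1|\ge|D|$ and the fact that $\E D^2$ is at least the capacity. The function $u\mapsto u^\lambda$ is strongly concave on $[e^{-M},e^M]$. Therefore
\[
\E[e^{-\lambda L}\mid D_1]\le e^{-\lambda L_1}-\zeta
\]
for some $\zeta>0$ depending only on $\alpha,\lambda,c,M$.

Let $L^*$ have magnitude $\lambda|L_1|$ and be negative with probability $1/(1+e^{\lambda|L_1|})$. This is at least the corresponding probability for $L_1$. So we can obtain $L^*$ from $\lambda L_1$ by flipping some positive signs, using independent randomness. Then $L^*\le\lambda L_1$ and
\[
\E[e^{-\lambda L}\mid L^*]\le e^{-L^*}-\zeta.
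\]
Note that $|D_1|$ and $|D|$ have the same law. By uniform continuity we can fix $\alpha$ near $0$ and $\lambda$ near $1$, independently of the channel, so that the BMS channel of $L^*$ has entropy at most $\eta_7$. For a small enough constant $\tau$ we then have
\[
\E[e^{-\lambda(\tilde L-\tau)}\mid L^*]\le e^{2\tau}(e^{-L^*}-\zeta)+\tau e^{M+\tau}\le e^{-L^*}.
\]

Use this coupling independently in each coordinate. By Markov's inequality, conditionally on $X$ and the $L_i^*$, the probability of failure is at most $\E\min\{1,S^*\}$, where
\[
S^*=\sum_{x'\ne X}\ \prod_{i\in X+x'}e^{-L_i^*}.
\]
Finally, $\min\{1,S^*\}\le\log(1+S^*)$, and $\E\log(1+S^*)$ is the equivocation on the channel of $L^*$. Lemma \ref{lem-fano} completes the proof.
\end{proof}

\section{Channels with Memory}\label{sec-memory}
By the minimax theorem, it suffices to prove Theorem \ref{thm-set} when $z$ is replaced by a random $Z_0\in E$ with a known law, independent of $(X,\Pi)$. To handle complements later, we allow $|E|\le2^{n\eta_0+1}$.

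The receiver first adds noise $N$ with i.i.d.\ Bernoulli$(\sigma)$ entries, and then forgets $N$. From now on its observation is $(\Pi,Y)$, where
\[
Y=\Pi X+Z,\qquad Z=Z_0+N.
\]
Let $Q$ be the law of $Z$, and define
\[
q_j(z)\triangleq Q(Z_j=1\mid z_{<j})\in[\sigma,1-\sigma],\qquad
L_j(z)\triangleq\ln\frac{Q(z_j\mid z_{<j})}{1-Q(z_j\mid z_{<j})}\in[-M,M].
\]
Outside an event of exponentially small probability, $-\log\PP(Z_0)\le n(\eta_0+\delta/16)$ by counting, and $-\log\PP(N)\le 3n\delta/16$ by Hoeffding's inequality. Since $Q(Z)\ge\PP(Z_0)\PP(N)$, we then have
\begin{equation}\label{eq-typ}
-\log Q(Z)\le n\eta_2 .
\end{equation}

The decoder outputs a sample $X'$ from the posterior of $X$. Put $Z'=Y+\Pi X'$. Then $(X',Z',\Pi)$ has the same law as $(X,Z,\Pi)$, and
\begin{equation}\label{eq-pair}
\PP(X=x,X'=x',Y=y\mid\Pi)=\frac{Q(y+\Pi x)Q(y+\Pi x')}{|\C|\sum_{x''\in\C}Q(y+\Pi x'')}
\le\frac{\sqrt{Q(y+\Pi x)Q(y+\Pi x')}}{|\C|}.
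\end{equation}

\subsection{Nearby Codewords}
\begin{lemma}\label{lem-innov}
Outside an event of negligible probability,
\begin{equation}\label{eq-margin}
\sum_{j\in\Pi(X+x')}L_j(Z)>\tau|X+x'|\qquad\text{for all }x'\in\C\setminus\{X\}.
\end{equation}
\end{lemma}
\begin{proof}
Given $Z_{<j}$, the variable $L_j(Z)$ is distributed as the log-likelihood ratio of a BSC of entropy $h(q_j(Z))$. Let $\bar a$ be the average of these $n$ conditional laws. It describes a BMS channel, which depends on $Z$.

Split $[0,M]$ into a constant number $b$ of {\em bins}, namely $\{0\}$ and intervals of length at most $\tau$. The bins and their negatives partition $[-M,M]$ into {\em cells}. Put $\omega=\sigma\tau^2/(8b)$. By (\ref{eq-typ}) and Azuma--Hoeffding, the following two statements fail only with exponentially small probability. First, $\bar a$ has entropy at most $\eta_3$. Second, the fraction of the values $L_j(Z)$ in each cell is within $\omega$ of its $\bar a$-mass. Fix a value of $Z$ for which both hold.

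Remove from $\bar a$ every bin that, together with its negative, has mass below $\tau/(2b)$. Renormalize, and call the result $a$. It describes a BMS channel of entropy at most $\eta_3/(1-\tau/2)\le\eta_4$. Each retained cell $\Gamma$ has $\bar a(\Gamma)\ge\sigma\tau/(2b)$, so
\[
(1-\tau)a(\Gamma)\le(1-\tau/2)\bar a(\Gamma)\le\bar a(\Gamma)-2\omega .
\]

Now generate $\Pi$ as follows, independently of $X$. Mark each coordinate with probability $\tau$, and draw a sample from $a$ for each unmarked coordinate. By Hoeffding's inequality, outside an event of exponentially small probability, no cell receives more samples than it contains values $L_j(Z)$. In that case, assign the unmarked coordinates uniformly to distinct positions whose values lie in the cells of their samples. Assign the marked coordinates uniformly to the remaining positions. In the exceptional case choose any permutation uniformly.

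This procedure is invariant under relabeling the coordinates, so $\Pi$ is uniform. Outside the exceptional case, an unmarked coordinate receives a value no smaller than its sample minus $\tau$, and a marked one receives at least $-M$. Apply Lemma \ref{lem-margin}.
\end{proof}

\begin{lemma}\label{lem-near}
There is a constant $0<\gamma\le\delta/2$ such that $\PP\{0<|X+X'|\le\gamma n\}$ is negligible.
\end{lemma}
\begin{proof}
Choose $\rho\in(0,1)$ with $\rho/\sigma+M\rho\le\tau$. Call a position $j$ {\em discordant} for $(z,v)$ if
\[
|q_j(z)-q_j(z+v)|>\rho .
\]
This depends only on $z_{<j}$ and $v_{<j}$. Let $k(z,v)$ be the number of discordant positions in $v$.

Suppose that $X\ne X'$, and that (\ref{eq-margin}) holds both for $(X,Z)$ and for $(X',Z')$. Put $v=\Pi(X+X')=Z+Z'$. Adding the two margins gives
\[
\sum_{j\in v}\bigl(L_j(Z)+L_j(Z')\bigr)>2\tau|v| .
\]
For $j\in v$ the bits $Z_j$ and $Z'_j$ differ. So the $j$th term is, up to sign, the difference between the values of $\ln\frac q{1-q}$ at $q_j(Z)$ and at $q_j(Z')$. It is at most $2\rho/\sigma$ if $j$ is not discordant, and at most $2M$ in any case. Consequently $k(Z,v)>\rho|v|$.

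By Lemma \ref{lem-innov} and (\ref{eq-pair}), it remains to bound
\begin{equation}\label{eq-union}
\frac1{|\C|}\sum_{\substack{x,x'\in\C\\0<|x+x'|\le\gamma n}}\Phi(|x+x'|),\qquad
\Phi(d)\triangleq\E_v\sum_z\sqrt{Q(z)Q(z+v)}\;1\{k(z,v)>\rho d\},
\end{equation}
where $v$ is uniform among the vectors of weight $d$.

Put $\Lambda=\rho^2/(2\gamma)$, and take $\gamma$ so small that $\Lambda\ge1$ and $e\Lambda^{-\rho}\le\theta$. If $v$ instead has i.i.d.\ Bernoulli$(d/n)$ entries, with $d\le\gamma n$, then
\begin{equation}\label{eq-super}
\E_v\sum_z\sqrt{Q(z)Q(z+v)}\;\Lambda^{k(z,v)}\le1 .
\end{equation}
To see this, factor both probabilities by the chain rule and sum out $(z_j,v_j)$ for $j=n,\dots,1$. The sum over $z_j$ is a Bhattacharyya coefficient of two Bernoulli laws, so it is at most $1$. If $j$ is discordant and $v_j=0$, the two laws are at total variation distance above $\rho$, and the coefficient is at most $1-\rho^2/2$. Hence a discordant position contributes a factor of at most $1-\rho^2/2+\gamma\Lambda=1$. Every other position also contributes at most $1$.

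The Bernoulli vector has weight $d$ with probability at least $(1-d/n)^{n-d}\ge e^{-d}$. Thus (\ref{eq-super}) gives $\Phi(d)\le e^d\Lambda^{-\rho d}\le\theta^d$. By Lemma \ref{lem-exp}, the sum in (\ref{eq-union}) is at most $8p$.
\end{proof}

\subsection{Distant Codewords}
We start from a coarse auxiliary estimate. By itself it gives no bound on the block error probability.

\begin{lemma}\label{lem-coarse}
Let $A\subseteq\F^n$ satisfy $|A|\le2^{n\eta_7}$. Let $(\hat X,\hat Z)$ have any joint law on $\C\times A$, independent of $\Pi$. Then $H(\hat X\mid\Pi,\Pi\hat X+\hat Z)=o(n)$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Because the joint law is arbitrary, the estimate can be turned into a list that fails with exponentially small probability for every codeword and every error pattern.

\begin{lemma}\label{lem-list}
Fix a constant $\xi>0$, and let $|E'|\le2^{n\eta_2}$. For large $n$ there are lists $\mathcal L(\pi,y)\subseteq\C$ of size at most $(2n+1)2^{\xi n}$ such that
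\[
\PP\{x\notin\mathcal L(\Pi,\Pi x+z+N)\}
\]
is exponentially small for every $(x,z)\in\C\times E'$.
\end{lemma}
\begin{proof}
Start from $\mathcal B_0=\C\times E'$. Given a nonempty set $\mathcal B_k$, put the uniform prior on it. For $(x,z)\in\mathcal B_k$, let $F_k(x,z,\Pi,N)$ be minus the logarithm of the posterior probability of $x$, given $(\Pi,\Pi x+z+N)$.

With probability $1-o(1)$ we have $|N|\le nh^{-1}(\delta/4)$. On this event $z+N$ lies in a fixed set of size at most $2^{n\eta_4}$. Conditioning on whether the event occurs and using Lemma \ref{lem-coarse}, we find that $F_k$ has mean $o(n)$. For large $n$ this is at most $\xi n/4$.

Let $\mathcal B_{k+1}$ consist of the pairs in $\mathcal B_k$ with $\E_{\Pi,N}F_k>\xi n/2$. Then $|\mathcal B_{k+1}|\le|\mathcal B_k|/2$, so the process ends after at most $2n+1$ rounds. Let $\mathcal L$ contain every word that has posterior probability at least $2^{-\xi n}$ in some round.

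Each pair $(x,z)$ belongs to some $\mathcal B_k\setminus\mathcal B_{k+1}$. If $\nu$ is the law of $N$, then
\[
F_k=\log\frac{\sum_{(x',z')\in\mathcal B_k}\nu(\Pi(x+x')+z+z'+N)}{\sum_{z':(x,z')\in\mathcal B_k}\nu(z+z'+N)} .
\]
A transposition in $\Pi$, or a flip of one bit of $N$, changes this by at most $2\log(1/\sigma)$. By Azuma--Hoeffding, $F_k>\xi n$ has exponentially small probability.
\end{proof}

We compute the list without using a small random set of positions. Those positions then separate the distant members of the list. The last step uses hypercontractivity in the way that is customary for distance distributions; see \cite{ks}.

\begin{lemma}\label{lem-far}
$\PP\{\gamma n\le|X+X'|\le(1-\gamma)n\}$ is exponentially small.
\end{lemma}
\begin{proof}
Let $R$ be an independent uniform set of $r=\lfloor\delta n/8\rfloor$ positions. Form $\hat Y$ by replacing the entries of $Y$ in $R$ with fresh uniform bits. Form $\hat\Pi$ by reshuffling uniformly the coordinates that $\Pi$ assigns to $R$. Put $\mathcal G=(R,\hat\Pi,\hat Y)$.

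Given $R$, the triple $(X,\hat\Pi,\hat Y)$ has the law of $(X,\Pi,\Pi X+\hat Z_0+N)$, where $\hat Z_0$ is $Z_0$ with fresh uniform bits in $R$. The vector $\hat Z_0$ lies in a set $E'$ of size at most $2^r|E|\le2^{n\eta_2}$. Let $\mathcal L=\mathcal L(\hat\Pi,\hat Y)$ be the list of Lemma \ref{lem-list} for this set, with $\xi=c\gamma\delta/64$.

For $x\in\C$, let $Q_x$ be the conditional law of $Z_R$ under $Q$, given that the noise outside $R$ equals $(Y+\Pi x)_{R^c}$. Put
\[
A_x=\{u\in\F^R:Q_x(u)\ge2^{-r(1-c)}\}.
\]
This set has density at most $2^{-cr}$ in $\F^R$. All of $\mathcal L$, $Q_x$ and $A_x$ are determined by $\mathcal G$.

We claim that $Z_R\notin A_X$ has exponentially small probability. For fixed $z_{R^c}$, the product $\tilde Q(z_R)=\prod_{j\in R}Q(z_j\mid z_{<j})$ is a probability law in $z_R$. Hence $Q_X(Z_R)<2^{-r\delta/8}\tilde Q(Z_R)$ has probability at most $2^{-r\delta/8}$. Moreover, $-\log\tilde Q(Z_R)$ is the sum of $r$ terms sampled from the $n$ bounded terms $-\log Q(Z_j\mid Z_{<j})$. By (\ref{eq-typ}) and Hoeffding's inequality, it exceeds $r\eta_3$ with exponentially small probability. Since $\eta_4\le1-c$, the claim follows.

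The words $X$ and $X'$ are exchangeable given $(\Pi,Y,\mathcal G)$, and $R$ is independent of $(X,X',\Pi)$. Thus, outside an event of exponentially small probability, the event in the lemma implies
\begin{equation}\label{eq-far}
X,X'\in\mathcal L,\qquad Z_R\in A_X,\qquad Z'_R\in A_{X'},\qquad
\frac\gamma2\le\frac{|(\Pi(X+X'))_R|}r\le1-\frac\gamma2 .
\end{equation}

Condition on $\mathcal G$ and fix $x,x'\in\mathcal L$. The vector $w=(\Pi(x+x'))_R$ is uniform among the vectors of some fixed weight $\alpha r$. We need only consider $\gamma/2\le\alpha\le1-\gamma/2$. Put $f_x=\sqrt{Q_x}\,1_{A_x}$. The argument for (\ref{eq-pair}) applies to the remaining observation $Y_R$, with prior weights at most $1$. It shows that $(X,X')=(x,x')$ and (\ref{eq-far}) hold together with conditional probability at most
\[
\E_w\sum_uf_x(u)f_{x'}(u+w).
\]
Replacing $w$ by an i.i.d.\ Bernoulli$(\alpha)$ vector costs a factor of at most $r+1$. Since $\|f_x\|_2^2\le2^{-r}$, inequality (\ref{eq-hyper}) and H\"older's inequality bound the expression by
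\[
(r+1)2^r\|f_x\|_{2-\gamma}\|f_{x'}\|_{2-\gamma}\le(r+1)\,(2^{-cr})^{\frac2{2-\gamma}-1}\le(r+1)2^{-c\gamma r/2}.
\]
There are at most $(2n+1)^22^{c\gamma\delta n/32}$ pairs, so the total is exponentially small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-set}]
If the diameter is at most $(1-\delta)n$, then Lemmas \ref{lem-near} and \ref{lem-far} cover all nonzero distances. Hence $\PP\{X'\ne X\}$ is negligible.

If $\C$ is closed under complementation, the receiver first complements its observation with probability $\frac12$ and forgets whether it did so. This at most doubles $|E|$, and it makes $Q$ and the posterior invariant under complementation. Then $|X+X'|$ and $n-|X+X'|$ have the same law. The two lemmas show that $X'\notin\{X,X+\mathbf 1\}$ has negligible probability.

In both cases the words deleted in Lemma \ref{lem-exp} add at most $8p$.
\end{proof}

\section{Applications and Examples}
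On a BMS channel the interleaver and the scrambler have no effect, and the diameter condition is not needed.

\begin{corollary}
Every binary code has optimal block error probability at most $Kp$ on every BMS channel of capacity at least $c+\delta$, where $K$ depends only on $c$ and $\delta$.
\end{corollary}
\begin{proof}
The optimal error probability is at most the equivocation in bits. Apply Lemma \ref{lem-exp}(i) and Lemma \ref{lem-fano}, neither of which needs $n$ to be large.
\end{proof}

\begin{corollary}\label{cor-rm}
Consider Reed--Muller codes of growing length $n$ whose rates tend to $R_0\in(0,1)$, and let $\C_n$ be the subcodes whose first bit is $0$. Let $V_n$ be any channels such that $\PP\{\imath(U;Y)<nR_1\}\to0$ for some $R_1>R_0$. Then $\bar P_B(\C_n,V_n)\to0$.
\end{corollary}
\begin{proof}
Choose $R_0<c<c+\delta<\min\{R_1,1\}$. Abbe and Sandon \cite{as} proved that Reed--Muller codes with limiting rate below capacity have vanishing block error probability on the BSC. These codes contain $\mathbf 1$, so the second part of Theorem \ref{thm-main} applies.
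\end{proof}

Thus, with a random interleaver and scrambler, these codes reach the uniform-input information rate under block decoding whenever $\imath(U;Y)/n$ converges in probability to a constant. This includes indecomposable finite-state channels \cite{bbt}, with no injectivity assumption. The randomization is different from that of \cite{pkcr}.

Theorem \ref{thm-set} also lets prescribed codes replace random codes on a multiple-access channel, with no time sharing or rate splitting. For a channel with two independent uniform inputs $U_1,U_2\in\F^n$, define
\[
\imath_1=n+\log\PP(U_1\mid U_2,Y),\quad
\imath_2=n+\log\PP(U_2\mid U_1,Y),\quad
\imath_{12}=2n+\log\PP(U_1,U_2\mid Y).
\]

\begin{corollary}
For $k=1,2$, let $0<c_k<1-\delta$, and let $\C_k$ have diameter at most $(1-\delta)n$ and block error probability $p_k$ on the BSC of capacity $c_k$. Give the two users independent messages, interleavers and scramblers. On any two-user channel, both codewords can be recovered with error probability at most
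\[
\PP\{\imath_1<n(c_1+\delta)\ \text{or}\ \imath_2<n(c_2+\delta)\ \text{or}\ \imath_{12}<n(c_1+c_2+\delta)\}+K(p_1+p_2+e^{-\kappa n}),
\]
where $K,\kappa>0$ depend only on $c_1,c_2,\delta$.
\end{corollary}
\begin{proof}
Given $Y$, let $\mathcal T$ be the set of pairs $(u_1,u_2)$ for which none of the three events occurs. Then $|\mathcal T|\le2^{n(2-c_1-c_2-\delta)}$. Each row of $\mathcal T$ (fixed $u_2$) has at most $2^{n(1-c_1-\delta)}$ elements, and each column has at most $2^{n(1-c_2-\delta)}$. We use Theorem \ref{thm-set} with slack $\delta/3$.

Sort the words $u_2$ by decreasing row size, and cut them into consecutive groups of size $g=\lfloor2^{n(1-c_2-\delta/3)}\rfloor$, the last possibly smaller. Run the decoder of user 2 once for each group, and keep the resulting estimate of $U_2$ if it lies in that group. Outside an event of negligible probability, $U_2$ is among the estimates kept.

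A row in any group after the first is no larger than the average row of the preceding group. So, for large $n$, the rows of the kept estimates contain at most
\[
2^{n(1-c_1-\delta)}+|\mathcal T|/g\le2^{n(1-c_1-\delta/3)}
\]
words $u_1$. This set and $U_1$ are jointly independent of $(X_1,\Pi_1)$. Hence Theorem \ref{thm-set} recovers $X_1$, and with it $U_1$. Finally, decode user 2 using the column of $U_1$. The true column and $U_2$ are jointly independent of $(X_2,\Pi_2)$, so a union bound over the three steps completes the proof.
\end{proof}

Three examples explain the form of Theorem \ref{thm-main}.
\begin{enumerate}[(i)]
\item {\em The interleaver is needed.} Let $c+\delta<\frac12$, and take a linear code of rate below $c$ that is reliable on the BSC. The channel that outputs the syndrome of its input has information density above $n/2$. Without interleaving it reveals nothing about the codeword.
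\item {\em Complements must be treated separately.} The channel that outputs the unordered pair $\{u,u+\mathbf 1\}$ has information density $n-1$. It defeats the repetition code.
\item {\em The term $e^{-\kappa n}$ cannot be dropped in general.} Let the channel output $\{u,u+w\}$ for a uniform nonzero $w$. Its information density is again $n-1$. A code with two words at distance $n/2$ has error probability at least $2^{-n-1}$ on it. On the BSC, $p\le(2\sqrt\epsilon)^{n/2}$, which is exponentially smaller when $\epsilon<1/64$.
\end{enumerate}

\section{Conclusion and Open Problems}
With a random interleaver and scrambler, and apart from nearly complementary codewords, one BSC bounds the block error probability of a code on all binary-input channels whose information density exceeds its capacity by a fixed amount per bit. The bounds are averages over the interleaver and scrambler, the decoders are not efficient, and we made no attempt to optimize the constants. It would be interesting to know whether a useful bound survives when $\delta$ is close to $n^{-1/2}$, and whether an explicit small family of interleavers can replace the uniform one.

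\appendix
\subsection{Proof of Lemma \ref{lem-coarse}}
We write $(X,Z)$ for $(\hat X,\hat Z)$. The noise is replaced by memoryless noise one block at a time. To decorrelate the code bits we reveal a few of them, a device due to Montanari \cite{mont}.

Let $m=\lfloor n^{1/5}\rfloor$. Split the positions into $r$ consecutive blocks of length $m$, followed by $T$ spare positions, with $m^4\le T<m^4+m$. In this proof $Z_k$ is the $k$th block of $Z$, and $I_k$ is the ordered tuple of coordinates that $\Pi$ assigns to that block.

{\em Fixing the entropy profile.} Let $P$ be the uniform law on $A$, and put
\[
J_k=\min\{m,\lceil-\log P(Z_k\mid Z_{<k})\rceil\}.
\]
Then $\sum_kJ_k\le n\eta_7+r$. Revealing $J=(J_1,\dots,J_r)$ lowers the equivocation by at most $r\log(m+1)=o(n)$, so we condition on a value of $J$. Given $Z_{<k}$, the block $Z_k$ now takes at most $2^{J_k}$ values. Let $B_k$ be an independent block of i.i.d.\ Bernoulli bits, each of entropy $J_k/m$.

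{\em The intermediate experiments.} In experiment $k\in\{0,\dots,r\}$, the receiver sees all the tuples $I_l$, the blocks $X_{I_l}+Z_l$ for $l\le k$, and the blocks $X_{I_l}+B_l$ for $l>k$. It also sees an independent number $u$, uniform on $\{0,\dots,T-1\}$, and the indices and values of the code bits assigned to the first $u$ spare positions. Let $H_k$ be the equivocation of $X$. The quantity to be bounded is at most $H_r+T$. We will show that
\begin{equation}\label{eq-step}
H_k\le H_{k-1}+2 .
\end{equation}

Fix $k$ and write $I=I_k$. Let $O$ be everything seen in experiment $k$ except $I$ and the output of block $k$. Given $O$, the tuple $I$ is a uniform ordered sample from the unused coordinates, independent of $(X,Z)$.

{\em Decorrelation.} Suppose that the receiver has seen the blocks $l\ne k$ and their tuples, and that the other $T+m$ code bits are revealed in random order. Let $e(v)$ be the conditional entropy of bit number $v+1$, given its index and everything seen before. Let $\tilde e(v)$ be the same entropy when $Z_k$ is also given. Then $0\le\tilde e(v)\le e(v)\le1$, and the chain rule gives $\sum_v(e(v)-\tilde e(v))\le H(Z_k)\le m$.

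Given $(O,I)$, compare the law of $(X_I,Z_k)$ with the product of the $m$ marginals of $X_I$ and the law of $Z_k$. The mean divergence between them is
\[
\frac1T\sum_{u=0}^{T-1}\sum_{j=0}^{m-1}\bigl(e(u)-\tilde e(u+j)\bigr)\le\frac1T\Bigl(\sum_{j=0}^{m-1}j+m^2\Bigr)\le\frac2{m^2}.
\]
Here we added and subtracted $e(u+j)$ and telescoped in $u$. By Pinsker's inequality, the mean total variation distance is at most $1/m$. Two laws on $\F^m$ at distance $t$ have entropies within $tm+1$ of each other. So passing to the product law changes $H(X_I+Z_k\mid O,I)$ by at most $2$.

{\em Replacing one block.} Given $O=o$, let $\psi$ be the average of $\psi_{\beta_i}$ over the unused coordinates, where $\beta_i=\PP(X_i=1\mid o)$. Under the product law, expand the entropy of $X_I+Z_k$ by the chain rule, and condition each term also on the earlier bits of $Z_k$. Mrs.~Gerber's lemma and averaging over $I$ bound this entropy from below by
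\[
\sum_{j=1}^m\psi\bigl(H(Z_{k,j}\mid Z_{k,<j},O=o)\bigr)\ge m\,\psi\bigl(H(Z_k\mid O=o)/m\bigr).
\]
Put $g(o)=H(Z_k\mid X,O=o)$. Since $(X,O)$ determines $Z_{<k}$, we have $g(o)\le J_k$. As $\psi(t)$ is nondecreasing and $\psi(t)-t$ is nonincreasing,
\[
m\,\psi\bigl(H(Z_k\mid O=o)/m\bigr)-g(o)\ge m\,\psi(J_k/m)-J_k\ge H(X_I+B_k\mid I,O=o)-J_k .
\]
The last step is subadditivity of entropy. Average over $o$, and note that $\E g(O)=H(X_I+Z_k\mid X,O,I)$. We find that, given $(O,I)$, the information that $X_I+Z_k$ carries about $X$ is at least that carried by $X_I+B_k$, minus $2$. This is (\ref{eq-step}).

{\em The memoryless end.} In experiment $0$, reveal all the spare bits, which lowers the equivocation by at most $T$. Each code bit then passes through a BSC known to the receiver. The entropies of these BSCs are a uniform arrangement of a fixed multiset with values in $\{0,1/m,\dots,1\}$. Their average is at most $\eta_7+1/m\le1-c$.

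Compare this arrangement with $n$ independent samples from the multiset. The counts of the $m+1$ values deviate from their means by at most $\sqrt{n(m+1)}$ in total, on average. Correcting the counts at uniformly chosen places gives a uniform arrangement, and each corrected place changes the equivocation by at most one bit. Independent samples describe a BMS channel of entropy at most $1-c$. On that channel the equivocation is $o(n)$, by Lemma \ref{lem-capable} and Lemma \ref{lem-exp}(iii).

Hence $H_0=o(n)$, and (\ref{eq-step}) gives $H_r+T\le H_0+2r+T=o(n)$. \qed

\end{document}
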